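# Sharp Feature Distortion Bounds for Fine-Tuning: All Principal Angles, Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning every layer of a pretrained model can damage its out-of-distribution (OOD) performance. Kumar et al. (2022) proved this for two-layer linear networks with one output. Their lower bound decays with the number of features $k$ and uses only the largest principal angle between the features and the directions missing from the training data. They conjectured that the smallest angle could be used instead.

We prove a lower bound that does not decay with $k$ and covers any depth, any number of outputs and any training loss. For a task of rank $q$, it is a weighted sum over the $q$ largest principal angles. In the worst case, gradient flow attains it up to a factor that tends to one as their cosines tend to zero. It follows that the conjecture is false as posed. We then prove smallest-angle bounds in two settings, provided the initial head is smaller than the target head: linear networks on tasks of full rank, and two-layer ReLU networks with one output. Finally, we show that a randomly oriented pretraining error adds to the distortion instead of cancelling it.

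## 1 Introduction

A pretrained feature extractor can be adapted by training only a new head (linear probing) or by training every layer (fine-tuning). Kumar et al. (2022) found that fine-tuning often loses under distribution shift. They traced this to *feature distortion*: the features move on the span $S$ of the training inputs and stay fixed on $S^\perp$.

Their main result (Theorem 3.3 in the arXiv version) concerns the network $x\mapsto v^\top Bx$. Let $r$ be the norm of the target, $\epsilon$ the error of the $k$ pretrained features, and $\Sigma$ the OOD second moment. Let $\varphi^2=|(v_0^\top v_\star)^2-r^4|$ measure the mismatch between the initial head $v_0$ and the optimal head $v_\star$. The theorem states that, throughout gradient flow,

$$
\sqrt{\frac{L_{\rm ood}}{\sigma_{\min}(\Sigma)}}\ \ge\ \frac{\cos\theta_{\max}}{\sqrt k}\,\min\Big\{\frac{\varphi}{(1+r)^2},\ \frac{\varphi^2}{r(1+r)^2}\Big\}-\epsilon, \tag{1.1}
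$$

where $\theta_{\max}$ is the largest principal angle between the feature space and $S^\perp$.

This bound vanishes for wide networks, and also when a single feature direction lies in $S$. Its authors conjectured that $\theta_{\max}$ can be replaced by $\theta_{\min}$. They also asked whether $-\epsilon$ can typically be turned into $+\epsilon$, and left nonlinear activations and layerwise learning rates open.

How large is the distortion, and which angles control it? In their setting we prove

$$
\sqrt{\frac{L_{\rm ood}}{\sigma_{\min}(\Sigma)}}\ \ge\ \frac{\cos\theta_{\max}}{10}\,\min\Big\{\frac{\varphi}{r},\ \frac{\varphi^2}{r(1+r)^2}\Big\}-\epsilon r . \tag{1.2}
$$

The main term is at least $\sqrt k/10$ times that of (1.1). For a zero head and $r\ge1$, the ratio is $r\sqrt k/10$. Our last term is $\epsilon r$ rather than $\epsilon$; Remark A.5 shows that (1.1), as printed, fails for large $r$.

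Inequality (1.2) is a special case of Theorem 3.3 below. For a task of rank $q$, that theorem bounds the error by a sum $\sum_{i\le q}c_i^2\delta_i^2$. Here $c_1\le\dots\le c_k$ are the principal cosines and the $\delta_i$ are explicit. Matching examples show that the range of the sum cannot be enlarged.

**Technical challenges.** The trajectory has no known closed form, and the head may rotate during training. A bound involving several angles must rule out that the head's error hides in feature directions that barely meet $S^\perp$. We show that this error has high rank, with lower bounds on the tails of its singular values. With one output there is no rank to exploit. For ReLU networks we instead match learned neurons to pretrained ones, with constants independent of the width.

**Algorithmic implications.** Our bounds hold for every loss on the training predictions, even one that changes with time. Reweighting examples, editing labels and stopping early therefore cannot evade them. Multiplying the head's learning rate by a large factor $h$ reduces the bound on $\sqrt{L_{\rm ood}}$ only at rate $1/h$.

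## 2 Setup

**Task and evaluation.** We learn a target $f_\star:\mathbb R^d\to\mathbb R^p$ from training inputs that form the rows of $X\in\mathbb R^{n\times d}$. A predictor $f$ is scored by
$$L_{\rm ood}=\mathbb E_{x\sim P_{\rm ood}}\|f(x)-f_\star(x)\|^2 .$$
We write $\Sigma=\mathbb E_{P_{\rm ood}}[xx^\top]$.

**Models.** A predictor is a feature extractor with $k$ outputs followed by a linear head $V\in\mathbb R^{k\times p}$. Fine-tuning starts from a pretrained extractor and a head $V_0$, and updates both. For matrices, $\|\cdot\|_2$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_i$ is the $i$-th largest singular value.

## 3 Theory: the size of feature distortion

We state the main bound in Section 3.2 and show that it is tight in Section 3.3, which also settles the conjecture. Section 3.4 treats pretraining error and Section 3.5 treats ReLU networks. Proofs are in Appendix A.

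### 3.1 Linear overparameterized setting

**Models.** A network of depth $D\ge2$ computes $V^\top B_{D-1}\cdots B_1x=W^\top x$. Here $B_1\in\mathbb R^{k\times d}$ and the other $B_l$ are $k\times k$. We call $U=B_2^\top\cdots B_{D-1}^\top V$ the *effective head*, so that $W=B_1^\top U$. The setting of Kumar et al. is $D=2$ (so $U=V$) and $p=1$.

**Pretrained features.** Initially $B_1=B_0$ has orthonormal rows and the middle layers are the identity. Orthogonal middle layers reduce to this case by a change of basis.

The target is $f_\star(x)=W_\star^\top x$ with $W_\star=B_\star^\top V_\star$, where $B_\star$ has orthonormal rows. After absorbing a rotation into $V_\star$, we assume $\|B_0-B_\star\|_2\le\epsilon$. The nonzero singular values of $V_\star$ are $r_1\ge\dots\ge r_q$, and $q\geq 1$ is the *rank of the task*.

**Training data.** Let $S=\operatorname{rowspace}(X)$ have dimension $1\le m<d-k$. Let $P$ and $Q$ be the orthogonal projections onto $S$ and $S^\perp$. Write the eigenvalues of $B_0QB_0^\top$ as $c_1^2\le\dots\le c_k^2$, with $c_i\ge 0$. The $c_i$ are the cosines of the principal angles between $R_0=\operatorname{rowspace}(B_0)$ and $S^\perp$. In particular,
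$$c_1=\cos\theta_{\max},\qquad c_k=\cos\theta_{\min}.$$

**Training methods.** All layers follow gradient flow on a loss $\widehat L_t(XW)$. This may be any differentiable function of the training predictions, and it may depend on time. The lower bounds make no assumption on the labels.

### 3.2 Fine-tuning distorts as many directions as the task has

#### 3.2.1 Key intuitions

*1. The head comes out too short.* Take $D=2$, $p=1$, $v_0=0$ and $\epsilon=0$. The two layers grow together, so that $\|w\|^2=\|v\|^2+\|v\|^4$. When $w$ has the right length, $v$ is therefore shorter than $v_\star$. On $S^\perp$ the features have not grown to compensate. Nothing in this argument depends on $k$.

*2. It is too short for every combination of outputs.* With several outputs, the same reasoning applies to $Vz$ for each $z$ in the row space of $V_\star$. So $V-V_\star$ has rank at least $q$. At best it occupies the $q$ feature directions least visible from $S^\perp$.

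We use two measures of how far the initial head is from the task. The first sees only the action of $V_0$ on the task's feature directions.

**Definition 3.1 (head mismatch).** For $j\le q$, let
$$\psi_j=\max_{T}\ \min_{u\in T,\ \|u\|=1}\Big|\,\|V_\star^\top u\|^2-\|V_0^\top u\|^2\Big|,$$
where $T$ ranges over the $j$-dimensional subspaces of the column space of $V_\star$. For $j>q$, let $\psi_j=0$.

For $p=1$ we have $\psi_1=\varphi^2/r^2$. The second measure sees only the size of $V_0$.

**Definition 3.2 (head deficit).** For $r>a\ge0$, let $\lambda>1$ be the unique solution of $\lambda^{D-1}(\lambda-1+a^2)=r^2$, and set
$$\delta_D(r,a)=r\,(1-\lambda^{-1/2}).$$
For $r\le a$, set $\delta_D(r,a)=0$.

#### 3.2.2 General result on the OOD error of fine-tuning

**Theorem 3.3.** *Define $\delta_1,\dots,\delta_q$ in either of the following ways.*

*(a) (Two layers, any head.) For $D=2$,*
$$\delta_i=\frac15\min\Big\{\sqrt{\psi_{3i-2}},\ \frac{r_q\,\psi_{3i-2}}{(1+r_1)^2}\Big\}.$$

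*(b) (Any depth.) For $D\ge2$ and any $a\ge\|V_0\|_2$, let $\delta_i=\delta_D(r_i,a)$.*

*Then at every time $t$,*
$$
\|W(t)-B_0^\top V_\star\|_F\ \ge\ \Gamma:=\frac1{1+c_q}\Big(\sum_{i=1}^q c_i^2\delta_i^2\Big)^{1/2}, \tag{3.1}
$$
*and consequently*
$$
\sqrt{L_{\rm ood}(t)}\ \ge\ \sqrt{\sigma_{\min}(\Sigma)}\,\big(\Gamma-\epsilon\|W_\star\|_F\big). \tag{3.2}
$$

Part (a) with $p=1$ gives (1.2).

**Proof sketch.** Put $E=U-V_\star$ and $F=W-B_0^\top V_\star$. Conservation laws imply that, unless $F$ is large, the tails of the singular values of $E$ are nearly as large as the tails of $(\delta_i)$. The features are frozen on $S^\perp$, so $QF=QB_0^\top E$. Summation by parts against the $c_i^2$ then turns the tail bounds into a lower bound on $\|F\|_F$.

**Interpretations of the quantities.**

*Scale and depth.* The deficit $\delta_2(r,0)$ is asymptotic to $r^3/2$ as $r\to0$ and to $r$ as $r\to\infty$. For fixed $r$, we have $\delta_D(r,0)\sim r\log D/(2D)$ as $D\to\infty$.

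*Random heads.* For $p=1$ and a centered isotropic Gaussian head of any variance, $\varphi^2\ge C\eta r^4$ with probability at least $1-\eta$, where $C>0$ is absolute (Kumar et al., Lemma A.12). The main term of (1.2) is then at least of order $\eta\,c_1r^3/(1+r)^2$, at every width.

*Layerwise learning rates.* Multiplying the head's learning rate by $h$ gives ordinary gradient flow in the variable $V/\sqrt h$. So (b) holds with $\delta_i=\sqrt h\,\delta_D(r_i/\sqrt h,a/\sqrt h)$. For $r_i>a$ and $h\to\infty$, this is asymptotic to $r_i(r_i^2-a^2)/(2h)$.

*Finite steps.* For $D=2$, part (b) also holds for stochastic gradient descent with any step sizes, shared by the two layers. One takes $a^2\ge\|V_0V_0^\top+\sum_s\Delta V_s\Delta V_s^\top\|_2$, where the $\Delta V_s$ are the head updates made so far (Appendix A.2).

### 3.3 Largest vs. smallest principal angle

We first show that the bound is attained, and not only for special values of the parameters.

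**Theorem 3.4.** *Fix $D$, $k$, $p$, a rank $q\le\min(k,p)$, singular values $r_1\ge\dots\ge r_q>0$, and cosines $c_1\le\dots\le c_k$ with $c_q<1$. There are instances with these parameters, $\epsilon=0$, $\Sigma=I$ and loss $\|XW-XW_\star\|_F^2$, as follows.*

*(a) If $D=2$, $p=1$ and $r_1\ge1$, then for every $\varphi\geq0$ there is one with mismatch $\varphi$ and $\lim_{t\to\infty}\sqrt{L_{\rm ood}(t)}\le40\,\Gamma$, where $\Gamma$ is from Theorem 3.3(a).*

*(b) For every $a\ge0$ there is one with $\|V_0\|_2\le a$ and*
$$\lim_{t\to\infty}\sqrt{L_{\rm ood}(t)}\le\frac{\Gamma}{1-c_q},$$
*where $\Gamma$ is from Theorem 3.3(b).*

**The conjecture is false as posed.** Take $D=2$, $p=1$, $k\ge2$, $r=1$ and $a=0$, so that $\varphi=1$. Keep $c_k=1/\sqrt2$ and let $c_1\downarrow0$. By Theorem 3.4(b), the limiting error tends to zero. The right side of (1.1) with $\theta_{\min}$ in place of $\theta_{\max}$ stays equal to $1/(4\sqrt{2k})$.

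More generally, Theorem 3.4(b) excludes a positive lower bound in terms of the smallest angle alone whenever $q<k$, or $q=k$ and $a\ge r_k$. In the remaining case such a bound holds. So does the consequence that motivated the conjecture: an error in every direction outside the training span that the features can see.

**Theorem 3.5.** *Suppose $q=k$, $\epsilon=0$ and $a=\|V_0\|_2<r_k$. Let $\delta=\delta_D(r_k,a)>0$. The following hold at every time.*

*(i) $\|W-W_\star\|_F\ge\frac12\,\delta\cos\theta_{\min}$.*

*(ii) For every $x\in S^\perp$,*
$$\|(W-W_\star)^\top x\|\ \ge\ \tfrac12\big(\delta-\|P(W-W_\star)\|_2\big)\,\|B_0x\| .$$

*(iii) If $D=2$ and $r_k\ge\max(1,2a)$, then*
$$\|W-W_\star\|_F\ge\frac{r_k}{12}\Big(\sum_{i=1}^k c_i^2\Big)^{1/2}.$$
*If in addition $XW=XW_\star$, then $\|W-W_\star\|_F\le3r_1(\sum_i c_i^2)^{1/2}$.*

*The same statements hold at limit points of the trajectory.*

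For well-conditioned tasks, part (iii) determines the error of a fitted model up to constants on every training set. Minimum-norm least squares, which uses no pretraining, has error $\|QW_\star\|_F\le r_1(\sum_ic_i^2)^{1/2}$. Fine-tuning from perfect features thus improves on it by a factor of at most $12r_1/r_k$. Linear probing has zero error whenever $c_k<1$, since $XB_0^\top$ is then injective.

### 3.4 Pretraining error typically adds to the distortion

The minus sign in (3.2) is needed because pretraining error can cancel the distortion. This is unlikely when the error has no preferred orientation.

**Proposition 3.6.** *Fix $X$, $B_0$, $V_0$, a nonzero head $\bar V$, and a matrix $\Xi$ with columns in $R_0^\perp$. Let $W_\star=B_0^\top\bar V+O\Xi$, where $O$ is a uniformly random orthogonal map of $R_0^\perp$. Let $\bar\Gamma$ be the quantity in (3.1) computed with $\bar V$ in place of $V_\star$, and let $d'=d-k-m$. With probability at least $1-2e^{-d'/11}$, for all $t$,*
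$$\sqrt{L_{\rm ood}(t)}\ \ge\ \frac15\sqrt{\sigma_{\min}(\Sigma)\,\frac{d'}{d-k}}\ \big(\bar\Gamma+\|\Xi\|_F\big).$$

Here $\|\Xi\|_F$ is the size of the part of the target that the pretrained features miss.

### 3.5 ReLU networks: the smallest angle suffices for one output

Now let $f(x)=\sum_{j=1}^kv_j\operatorname{relu}(b_j^\top x)$. The $b_j$ start at the orthonormal rows $\bar b_j$ of $B_0$, and $v$ starts at $v_0$. Both layers follow gradient flow on any loss of the training predictions. We allow any absolutely continuous solution, with any choice of subgradient at zero.

**Theorem 3.7.** *Let $P_{\rm ood}=\mathcal N(0,I_d)$. Suppose $f_\star$ is within $\epsilon'$ of $\bar f(x)=\sum_jv_{\star j}\operatorname{relu}(\bar b_j^\top x)$ in $L^2(P_{\rm ood})$. Let $r=\min_j|v_{\star j}|$ and $a=\max_j|v_{0j}|$, and assume $a<r$. Then for all $t$,*
$$\sqrt{L_{\rm ood}(t)}\ \ge\ \frac{\delta_2(r,a)}{37}\min\Big\{1,\Big(\sum_{i=1}^kc_i^2\Big)^{1/2}\Big\}-\epsilon'\ \ge\ \frac{\delta_2(r,a)}{37}\cos\theta_{\min}-\epsilon' .$$

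A linear target with one output uses a single combination of the features, and that combination may lie in $S$. A ReLU target uses each feature separately.

## 4 Related work and discussion

**Feature distortion.** The model, the questions, and the observation that features are frozen on $S^\perp$ are due to Kumar et al. (2022). Tomihari and Sato (2024) study feature change and the head's norm in a kernel approximation. Boursier and Flammarion (2026) show that ReLU networks can preserve pretrained features and learn a new one when the head is trained infinitely faster. We know of no earlier sharpening of (1.1) or resolution of the angle conjecture.

**Fine-tuning deep linear networks.** Shachaf et al. (2021) characterize the limit of fine-tuning with one output and perfectly balanced layers, which forces the layers to have rank one. Our extractor has rank $k$, the head is new, and the bounds hold along the whole trajectory.

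**Tools from earlier work.** The conservation laws come from Du et al. (2018) and Arora et al. (2018). The latter also use them to express products of layers as matrix powers. Min et al. (2021) bound layer sizes through the imbalance and the end-to-end map, and Ke et al. (2024) use such a bound for the head in private fine-tuning. Lemma A.2 is a directional version of that idea for any depth. For ReLU networks, we use the Hermite reduction to tensors of Ge et al. (2018). Identifying neurons from the span of their outer products follows Fornasier et al. (2021).

## 5 Conclusion

Feature distortion does not fade with width. In linear networks, the rank of the task decides how many principal angles contribute, and the resulting bound is sharp in the worst case.

Some gaps remain. Beyond two-layer linear networks, our bounds are positive only when the initial head is smaller than the target head in the stated sense. We do not know whether the index $3i-2$ in Theorem 3.3(a) is optimal. We also do not know whether the truncation at $1$ in Theorem 3.7 is needed.

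## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- E. Boursier, N. Flammarion. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667, 2026.
- S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms, 2003.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. Information and Inference, 2021.
- R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR, 2018.
- S. Ke, C. Hou, S. Oh, G. Fanti. Characterizing the training dynamics of private fine-tuning with Langevin diffusion. arXiv:2402.18905, 2024.
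- A. Kumar, A. Raghunathan, R. Jones, T. Ma, P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. ICLR, 2022. arXiv:2202.10054.
- H. Min, S. Tarmoun, R. Vidal, E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.
- G. Shachaf, A. Brutzkus, A. Globerson. A theoretical analysis of fine-tuning with linear teachers. NeurIPS, 2021.
- A. Tomihari, I. Sato. Understanding linear probing then fine-tuning language models from NTK perspective. arXiv:2405.16747, 2024.

## A Proofs for Section 3

### A.1 Preliminaries

Fix a time and write
$$E=U-V_\star,\qquad F=W-B_0^\top V_\star,\qquad N=B_{D-1}B_{D-1}^\top\succeq0 .$$
The first lemma collects the known invariants.

**Lemma A.1.** *We have $B_1Q=B_0Q$, and hence $QF=QB_0^\top E$. Moreover,*
$$N=I+VV^\top-V_0V_0^\top,\qquad U^\top U=V^\top N^{D-2}V,\qquad W^\top W=V^\top N^{D-1}V .$$

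*Proof.* The gradient $G$ of the loss with respect to $W$ has columns in $S$, and $\dot B_1=-UG^\top$. Thus $\dot B_1Q=0$.

Put $B_D=V^\top$. The chain rule gives $\dot B_lB_l^\top=B_{l+1}^\top\dot B_{l+1}$, so $B_lB_l^\top-B_{l+1}^\top B_{l+1}$ is constant. For $l=D-1$ this is the formula for $N$. For $l<D-1$ the constant is zero, so
$$B_{l+1}(B_lB_l^\top)^jB_{l+1}^\top=(B_{l+1}B_{l+1}^\top)^{j+1}\qquad(j\ge0).$$
Applying this layer by layer gives the last two identities. ∎

### A.2 Feature distortion theorem

The next lemma is the main step for part (b).

**Lemma A.2.** *Let $a\ge\|V_0\|_2$. If $z$ is a unit vector with $\|V_\star z\|\ge r$, then $\|Ez\|+\|Fz\|\ge\delta_D(r,a)$.*

*Proof.* We may assume $r>a$. Let $\lambda$ be as in Definition 3.2. If $\|Uz\|\le r/\sqrt\lambda$, then $\|Ez\|\ge r-r/\sqrt\lambda$ and we are done. So assume $\|Uz\|^2>r^2/\lambda$.

Let $v=Vz$ and $\mu_j=v^\top N^jv$. By Lemma A.1, $\mu_{D-2}=\|Uz\|^2$ and $\mu_{D-1}=\|Wz\|^2$. Since $N\succeq0$ and $\mu_{D-2}>0$, all of $\mu_0,\dots,\mu_{D-2}$ are positive. Cauchy–Schwarz gives $\mu_j^2\le\mu_{j-1}\mu_{j+1}$, so the ratios $\mu_{j+1}/\mu_j$ are nondecreasing. Let $\zeta=\mu_{D-1}/\mu_{D-2}$.

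We have $N\succeq(1-a^2)I+VV^\top$ and $\|V^\top v\|\ge z^\top V^\top v=\mu_0$. Hence
$$\zeta\ge\mu_1/\mu_0\ge1-a^2+\mu_0,\qquad \mu_{D-2}\le\zeta^{D-2}\mu_0 .$$
If $\zeta\le\lambda$, these give $\mu_{D-2}\le\lambda^{D-2}(\lambda-1+a^2)=r^2/\lambda$, contrary to our assumption. So $\zeta>\lambda$, and
$$\|Uz\|\le\lambda^{-1/2}\|Wz\|\le\lambda^{-1/2}\|V_\star z\|+\|Fz\| .$$
Therefore $\|Ez\|+\|Fz\|\ge(1-\lambda^{-1/2})\|V_\star z\|\ge\delta_D(r,a)$. ∎

For part (a), we test the conservation law on a direction that avoids the leading singular vectors of the errors.

**Lemma A.3.** *For $D=2$ and $\delta_i$ as in Theorem 3.3(a), we have $\sigma_i(E)+\sigma_i(F)\ge\delta_i$.*

*Proof.* Write $B=B_1$, $e=\sigma_i(E)$, $e'=\sigma_i(F)$, $s=e+e'$ and $\rho=1+r_1$. We may assume $\psi:=\psi_{3i-2}>0$.

**Step 1: Choose a direction.** Let $T$ attain the maximum in Definition 3.1, so $\dim T=3i-2$. For $u\in T$ put $z=V_\star^+u$, where $V_\star^+$ is the pseudoinverse. Then $V_\star z=u$ and $\|z\|\le\|u\|/r_q$.

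Require $z$ to be orthogonal to the top $i-1$ right singular vectors of $E$ and of $F$. Require $u$ to be orthogonal to the top $i-1$ left singular vectors of $E$. These are $3i-3$ linear conditions, so some unit vector $u\in T$ satisfies them. For this $u$,
$$\|Ez\|\le \frac e{r_q},\qquad\|E^\top Ez\|\le \frac{e^2}{r_q},\qquad\|Fz\|\le \frac{e'}{r_q},\qquad\|E^\top u\|\le e .$$

**Step 2: Bound the change in this feature.** By Lemma A.1, for every $y\in\mathbb R^k$,
$$\|B^\top y\|^2=\|y\|^2+\|V^\top y\|^2-\|V_0^\top y\|^2. \tag{A.1}$$
In particular, $\|B^\top y\|\le\|y\|+\|V^\top y\|\le\rho\|y\|+\|E^\top y\|$. Put $b=\|B^\top u\|$, so that $b\le\rho+s$. Since $u=(V-E)z$,
$$B^\top u=B_0^\top u+Fz-B^\top Ez .$$
As $\|B_0^\top u\|=1$, it follows that $r_q|b-1|\le e'+e(\rho+e)\le s(\rho+s)$.

**Step 3: Compare with the mismatch.** We have $\big|\|V^\top u\|^2-\|V_\star^\top u\|^2\big|\le s(2r_1+s)$. Taking $y=u$ in (A.1) gives $\psi\le|b^2-1|+s(2r_1+s)$. Therefore
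$$r_q\psi\le s\big[(\rho+s)(\rho+s+1)+r_1(2r_1+s)\big].$$

If $s\le\rho/4$, the bracket is at most $\frac{61}{16}\rho^2-3\rho+2\le4\rho^2$. So $s\ge r_q\psi/(4\rho^2)\ge\delta_i$.

If $s>\rho/4$, we use that (A.1) is nonnegative. This gives $\|V_0^\top u\|\le1+\|V^\top u\|\le\rho+s<5s$. Also $\|V_\star^\top u\|\le\rho<5s$. So $\psi\le25s^2$, and again $s\ge\delta_i$. ∎

Both lemmas lead to the same tail bound.

**Lemma A.4.** *Let $t_j^2=\sum_{i>j}\sigma_i(E)^2$. In either part of Theorem 3.3, for $0\le j<q$,*
$$\Big(\sum_{i=j+1}^q\delta_i^2\Big)^{1/2}\le t_j+\|F\|_F .$$

*Proof.* For (a), this follows from Lemma A.3 and the triangle inequality in $\ell_2$.

For (b), let $Z\subseteq\mathbb R^p$ be the orthogonal complement of the top $j$ right singular vectors of $E$. Let $Z_i$ be the span of the top $i$ right singular vectors of $V_\star$. Since $\dim(Z\cap Z_i)\ge i-j$, we can successively choose orthonormal vectors $z_i\in Z\cap Z_i$ for $i=j+1,\dots,q$.

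Each satisfies $\|V_\star z_i\|\ge r_i$, so Lemma A.2 gives $\delta_i\le\|Ez_i\|+\|Fz_i\|$. We also have $\sum_i\|Ez_i\|^2\le t_j^2$ and $\sum_i\|Fz_i\|^2\le\|F\|_F^2$. The triangle inequality in $\ell_2$ finishes the proof. ∎

**Proof of Theorem 3.3.** Let $M=B_0QB_0^\top$. Put $c_0=0$ and $g_j=c_{j+1}^2-c_j^2\ge0$ for $0\le j<q$. Let $\Pi_j$ project onto the span of the eigenvectors of $M$ numbered $j+1,\dots,k$. Then $M\succeq\sum_{j<q}g_j\Pi_j$.

The matrix $E-\Pi_jE$ has rank at most $j$, so $\|\Pi_jE\|_F\ge t_j$ by the Eckart–Young theorem. By Lemma A.1,
$$\|F\|_F^2\ge\|QF\|_F^2=\operatorname{tr}(E^\top ME)\ge\sum_{j<q}g_jt_j^2 .$$
Now apply Lemma A.4 and Minkowski's inequality, using $\sum_{j<q}g_j=c_q^2$:
$$
\Big(\sum_{i\le q}c_i^2\delta_i^2\Big)^{1/2}
=\Big(\sum_{j<q}g_j\sum_{i=j+1}^q\delta_i^2\Big)^{1/2}
\le\Big(\sum_{j<q}g_jt_j^2\Big)^{1/2}+c_q\|F\|_F\le(1+c_q)\|F\|_F .
$$
This is (3.1). For (3.2), use $L_{\rm ood}\ge\sigma_{\min}(\Sigma)\|W-W_\star\|_F^2$ and $\|B_0^\top V_\star-W_\star\|_F\le\epsilon\|V_\star\|_F=\epsilon\|W_\star\|_F$. ∎

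**Finite steps.** For $D=2$, a step has the form $\Delta V=-\eta B_1G$ and $\Delta B_1=-\eta VG^\top$, where $G$ has columns in $S$. It preserves $B_1Q$. The first-order terms cancel, so it changes $B_1B_1^\top-VV^\top$ by $\Delta B_1\Delta B_1^\top-\Delta V\Delta V^\top$. With $a$ as stated in Section 3.2.2, we still have $N\succeq(1-a^2)I+VV^\top$. For $D=2$, the proof of (b) uses nothing else about the dynamics.

### A.3 Matching instances

**Proof of Theorem 3.4.** Let $d=2k+1$, and let the rows of $X$ be the standard basis vectors $e_1,\dots,e_k$. Let row $i$ of $B_0$ be $s_ie_i+c_ie_{k+i}$, where $s_i=\sqrt{1-c_i^2}$. Let $V_\star$ and $V_0$ be rectangular diagonal, with entries $r_i$ and $a_i\ge0$ for $i\le q$ and zeros elsewhere.

The flow keeps $V$, the middle layers and the first $k$ columns of $B_1$ diagonal. The coordinates evolve independently, and those with $i>q$ or $a_i=r_i$ do not move.

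Fix any other coordinate and drop its index. Let $\alpha$, $\beta$ and $v$ be its entries in the first layer, in each middle layer, and in the head. The conservation laws give a scalar $\tau(t)$ with
$$\alpha^2=s^2+\tau,\qquad\beta^2=1+\tau,\qquad v^2=a^2+\tau .$$
Put $u=\beta^{D-2}v$. The training prediction $y=\alpha u$ obeys $\dot y=2(sr-y)\|\nabla y\|^2$, where the gradient is with respect to the $D$ factors. If $y\to sr$, the coordinate contributes $c^2(r-u)^2$ to the limiting OOD error.

*Part (b).* Take $a_i=\min(a,r_i)$. In a moving coordinate, $y$ starts below $sr$ and cannot cross it. All factors are therefore nondecreasing, so $\|\nabla y\|^2\ge s^2$ and $y\to sr$. In the limit,
$$u=r(1+\tau/s^2)^{-1/2},\qquad(1+\tau)^{D-2}(a^2+\tau)(1+\tau/s^2)=r^2 .$$
Since $s\le1$, the second equation gives $\tau\le\lambda-1$. The function $g(x)=1-(1+x)^{-1/2}$ is increasing and concave, with $g(0)=0$. Hence
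$$0\le r-u=r\,g(\tau/s^2)\le\frac{r\,g(\lambda-1)}{s^2}=\frac{\delta_D(r,a)}{s^2}.$$
Summing over coordinates,
$$\lim_{t\to\infty}\sqrt{L_{\rm ood}}\le\frac{1}{1-c_q^2}\Big(\sum_{i\le q}c_i^2\delta_i^2\Big)^{1/2}=\frac\Gamma{1-c_q}.$$

*Part (a).* Let $\psi=\varphi^2/r^2$ and take $a_1=a=\sqrt{r^2+\psi}$. Now $y\ge sr$ throughout, and both factors are positive and nonincreasing. Since $\|\nabla y\|^2\ge2y\ge2sr$, we have $y\to sr$. In the limit, $r\le sr/\alpha=v\le a$. For $r\ge1$, this gives
$$\lim_{t\to\infty}\sqrt{L_{\rm ood}}\le c_1(a-r)\le c_1\min\{\sqrt\psi,\psi/r\}\le20c_1\delta_1\le40\,\Gamma .\qquad∎$$

**Remark A.5 (the $\epsilon$ term in (1.1)).** Use the same construction with $k=p=1$, $D=2$, $c_1=1/\sqrt2$ and $v_0=a$. Set $\tau=a^{-2}$ and take the target
$$w_\star=\sqrt{a^2+\tau}\,\big(\sqrt{1/2+\tau},\ 1/\sqrt2,\ 0\big).$$
By the scalar analysis above, the flow converges to $w_\star$, so $L_{\rm ood}\to0$.

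As $a\to\infty$, we have $r^2=a^2+1+o(1)$, $\varphi\sim a$ and $\epsilon=O(a^{-2})$. The right side of (1.1) is then asymptotic to $1/(\sqrt2a)$, which is positive. Thus (1.1) fails for large $r$, even if its terms are multiplied by absolute constants.

### A.4 Tasks of full rank

**Proof of Theorem 3.5.** Here $F=W-W_\star$. Part (i) follows by keeping only the term $i=k$ in (3.1).

(ii) Let $z$ be a unit vector in the $k$-dimensional row space of $V_\star$. Lemma A.1 gives $\|QFz\|\le\|Ez\|$. By Lemma A.2,
$$\delta\le\|Ez\|+\|Fz\|\le2\|Ez\|+\|PF\|_2 .$$
Thus $\sigma_k(E)\ge(\delta-\|PF\|_2)/2$. For $x\in S^\perp$ we have $F^\top x=E^\top B_0x$. Since $E$ has $k$ rows, $\|E^\top B_0x\|\ge\sigma_k(E)\|B_0x\|$.

(iii) If $r\ge\max(1,2a)$, then $1.44\,(0.44+a^2)\le r^2$. So $\lambda\ge1.44$ and $\delta_2(r,a)\ge r/6$. The lower bound now follows from (3.1).

For the upper bound, suppose $PF=0$. Let $z$ be a top right singular vector of $V$, and let $\nu=\|V\|_2$. By Lemma A.1,
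$$\nu^2+\nu^4-a^2\nu^2\le\|Wz\|^2=\|PW_\star z\|^2+\|QB_0^\top Vz\|^2\le r_1^2+\nu^2 .$$
Hence $\nu^2\le a^2+r_1\le\frac54r_1^2$, and so $\|E\|_2\le3r_1$. Finally,
$$\|F\|_F=\|QB_0^\top E\|_F\le\|E\|_2\Big(\sum_ic_i^2\Big)^{1/2}.$$

These arguments use only the identities of Lemma A.1, which pass to limit points. ∎

### A.5 Randomly oriented pretraining error

We use Lemma 2.2(a) of Dasgupta and Gupta (2003). Project a uniform unit vector in $\mathbb R^{n_1}$ onto a fixed subspace of dimension $n_2<n_1$. For $0<\beta<1$, the squared length of the projection is at most $\beta n_2/n_1$ with probability at most $\exp\big(\frac{n_2}2(1-\beta+\ln\beta)\big)$. For $\beta=1/2$, this probability is at most $e^{-n_2/11}$.

**Proof of Proposition 3.6.** If $\Xi=0$, the claim follows from (3.1), so assume $\Xi\ne0$. Let $\gamma=d'/(d-k)$. Fix a $d'$-dimensional subspace $K$ of $(R_0+S)^\perp$, with projection $\Pi_K$.

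Call a column $\xi$ of $\Xi$ *bad* if $\|\Pi_KO\xi\|^2<\gamma\|\xi\|^2/2$. Each column is bad with probability at most $e^{-d'/11}$. By Markov's inequality, with probability at least $1-2e^{-d'/11}$ the bad columns carry at most half of $\|\Xi\|_F^2$. On this event, $\|\Pi_KO\Xi\|_F\ge\frac12\sqrt\gamma\,\|\Xi\|_F$.

By Lemma A.1, the columns of $W$ lie in $R_0+S$. So $\Delta=\|W-W_\star\|_F$ satisfies $\Delta\ge\frac12\sqrt\gamma\,\|\Xi\|_F$ at all times. Inequality (3.1) holds for arbitrary labels, so we may apply it to $\bar V$. This gives $\Delta\ge\bar\Gamma-\|\Xi\|_F$. Therefore
$$\bar\Gamma+\|\Xi\|_F\le\Delta+2\|\Xi\|_F\le5\Delta/\sqrt\gamma .\qquad∎$$

### A.6 ReLU networks

**Proof of Theorem 3.7.** Each $\dot b_j$ is a combination of training inputs. Since $\operatorname{relu}(y)=y\operatorname{relu}'(y)$, we also have $b_j^\top\dot b_j=v_j\dot v_j$ almost everywhere. With $\beta_j=\|b_j\|$, it follows that
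$$Qb_j=Q\bar b_j,\qquad\beta_j^2\ge1+v_j^2-a^2. \tag{A.2}$$

**Step 1: Reduce to matrices.** Write $b_j=\beta_ju_j$ with $\|u_j\|=1$. Let $\ell_j=u_j\otimes u_j$ and $\bar\ell_j=\bar b_j\otimes\bar b_j$. The $\bar\ell_j$ are orthonormal. Define
$$A=\sum_jv_j\beta_j\,\ell_j\ell_j^\top,\qquad\bar A=\sum_jv_{\star j}\,\bar\ell_j\bar\ell_j^\top,\qquad\Delta=\|A-\bar A\|_F .$$

Let $h_4(y)=(y^4-6y^2+3)/\sqrt{24}$. For a standard Gaussian $y$, we have $\mathbb E[\operatorname{relu}(y)h_4(y)]=-1/\sqrt{48\pi}$. For unit vectors $u,u'$, we have $\mathbb E[h_4(u^\top x)h_4(u'^\top x)]=(u^\top u')^4$. Keeping only the degree-four part of the Hermite expansion gives
$$\mathbb E(f-\bar f)^2\ge\Delta^2/(48\pi).$$

Put $\delta=\delta_2(r,a)$ and $\kappa^2=\sum_ic_i^2=\sum_j\|Q\bar b_j\|^2$. Since $3\sqrt{48\pi}<37$, it suffices to show that $\Delta\ge\frac\delta3\min(1,\kappa)$. We may assume $\Delta<\delta/3$. Then $\eta:=\Delta/r<1/3$.

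**Step 2: Every neuron has grown.** Weyl's inequality gives $\sigma_k(A)\ge r-\Delta>0$, so the $\ell_j$ are linearly independent. Removing one summand from $A$ leaves a matrix of rank below $k$. Hence $|v_j|\beta_j\ge\sigma_k(A)\ge r-\Delta$ for every $j$.

Let $\lambda$ be as in Definition 3.2. If $\beta_j^2\ge\lambda$, then $1/\beta_j\le1-\delta/r$. Otherwise (A.2) gives $|v_j|\le\sqrt{\lambda-1+a^2}=r-\delta$, so $1/\beta_j\le(r-\delta)/(r-\Delta)$. In both cases,
$$\|Qu_j\|=\frac{\|Q\bar b_j\|}{\beta_j}\le\Big(1-\frac{\delta-\Delta}r\Big)\|Q\bar b_j\| . \tag{A.3}$$

**Step 3: Match the neurons.** Let $\Pi$ and $\bar\Pi$ project onto the spans of the $\ell_j$ and of the $\bar\ell_j$. Both have rank $k$, and $(I-\Pi)A=0$. Therefore
$$\|(I-\bar\Pi)\Pi\|_F=\|(I-\Pi)\bar\Pi\|_F\le\|(I-\Pi)\bar A\|_F/r\le\eta . \tag{A.4}$$
In particular, every unit vector $\ell$ in the range of $\Pi$ has $\|\bar\Pi\ell\|^2\ge1-\eta^2$.

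For $y\in\mathbb R^d$ write $y_i=\bar b_i^\top y$. Let $i(j)$ maximize $u_{ji}^2$, and put $\omega_j=1-u_{j,i(j)}^2$. Since $\|\bar\Pi\ell_j\|^2=\sum_iu_{ji}^4\le\max_iu_{ji}^2$,
$$\omega_j\le\|(I-\bar\Pi)\ell_j\|^2\le\eta^2 . \tag{A.5}$$
Replace $u_j$ by $-u_j$ if needed so that $u_{j,i(j)}>0$. This changes neither $\ell_j$ nor (A.3).

We claim that $j\mapsto i(j)$ is a permutation. Suppose $i(j)=i(j')=i_0$ with $j\ne j'$. Normalize $u_j+u_{j'}$ and $u_j-u_{j'}$, which are nonzero by independence, to get orthonormal vectors $y$ and $y'$. Then $y_{i_0}^2\ge1-\eta^2$. Hence $(y'_{i_0})^2\le\eta^2$, and $y_i^2\le\eta^2$ for $i\neq i_0$.

The unit vector $\ell=(y\otimes y'+y'\otimes y)/\sqrt2$ is a multiple of $\ell_j-\ell_{j'}$, so it lies in the range of $\Pi$. But
$$\|\bar\Pi\ell\|^2=2\sum_iy_i^2(y_i')^2\le4\eta^2<1-\eta^2 .$$
This contradiction proves the claim.

**Step 4: Bound the total matching error.** Let $\Omega=\sum_j\omega_j$, and let $\Lambda$ be the matrix with columns $\ell_j$. By (A.4) and (A.5),
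$$\sqrt\Omega\le\|(I-\bar\Pi)\Pi\Lambda\|_F\le\eta\|\Lambda\|_2 .$$
In the basis $(\bar\ell_i)$, the matrix $\bar\Pi\Lambda$ has entries $u_{ji}^2$. The matched entries form a matrix of operator norm at most $1$. The other entries have sum of squares at most $\sum_j\omega_j^2\le\eta^2\Omega$. Thus
$$\sqrt{1-\eta^2}\,\|\Lambda\|_2\le\|\bar\Pi\Lambda\|_2\le1+\eta\sqrt\Omega .$$
Combining the last two displays gives $\sqrt\Omega\le\eta/(\sqrt{1-\eta^2}-\eta^2)\le\sqrt2\,\eta$. Hence
$$\sum_j\|u_j-\bar b_{i(j)}\|^2\le2\Omega\le4\eta^2 .$$

**Step 5: Compare the components outside the training span.** By the last display and (A.3),
$$\kappa=\Big(\sum_j\|Q\bar b_{i(j)}\|^2\Big)^{1/2}\le\Big(\sum_j\|Qu_j\|^2\Big)^{1/2}+2\eta\le\Big(1-\frac{\delta-\Delta}r\Big)\kappa+\frac{2\Delta}r .$$
Rearranging gives $\Delta\ge\delta\kappa/(\kappa+2)\ge\frac\delta3\min(1,\kappa)$, as required. The second inequality of the theorem holds because $\min(1,\kappa)\ge c_k$. ∎
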